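# Lower Bounds for Solving Semi-Infinite Variational Inequality Problems with a Ball of Near-Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Wu and Sun solve a semi-infinite variational inequality with a Lipschitz continuous, pseudo-co-coercive mapping in $O^*(n^2/\rho^2)$ iterations, where $\rho$ is the radius of a ball of near-optimal solutions. Their ball is taken at a tolerance $\varepsilon'$ much smaller than the requested tolerance $\varepsilon$. We ask what the radius guarantees when no bound on the global Lipschitz constant or on the modulus of the mapping is available. On a fixed cylinder in $R^n$, $n\ge3$, every randomized algorithm needs order $(\varepsilon'/(\varepsilon\rho))^{(n-1)/2}$ evaluations for co-coercive gradient mappings, and order $\rho^{-n}$ for pseudo-co-coercive mappings. If $\|F(x)\|\le L\|x-x^*\|$, which places a ball of $\varepsilon$-solutions next to a solution $x^*$, co-coercive mappings still need order $(L/\varepsilon)^{(n-2)/2}$ evaluations, although $O(n\ln(L/\varepsilon))$ suffice for gradients of convex functions. Two cutting plane methods for continuous monotone mappings match the bounds with exponents $(n-1)/2$ and $(n-2)/2$ up to one logarithm, for each fixed $n$. The first assumes that $\varepsilon/\varepsilon'$ stays away from 1 and that the ball stays away from the boundary.

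**AMS subject classification:** 90C33, 90C34, 90C60

**Key words:** Cutting plane methods, Lower complexity bounds, Variational inequalities

## 1. Introduction

Consider a convex body $X\subset R^n$ of diameter at most $d$, possibly described by infinitely many inequalities, and a continuous mapping $F:X\to R^n$. The problem $VI(X,F)$ asks for a zero of the primal gap function

$$g(x)=\max_{y\in X}F(x)^T(x-y),\qquad x\in X.$$

The points of $S_\varepsilon=\{x\in X\mid g(x)\le\varepsilon\}$ are called $\varepsilon$-solutions.

A cutting plane method finds a point of a convex set in a number of steps controlled by the radius of any ball inside that set [7, 16]. The set $S_\varepsilon$ need not be convex, and the usual cuts can remove parts of it. Magnanti and Perakis [13] overcame this for co-coercive mappings, and Goffin, Marcotte and Zhu [8] for pseudo-co-coercive ones. Fang, Wu and Sun [6] treated semi-infinite constraints. They summarize their result as a bound $O^*(n^2/\rho^2)$, with $\rho$ the radius of a ball in $S_\varepsilon$ and with logarithms suppressed. The ball in their theorem lies in the smaller set $S_{\varepsilon'}$, where

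$$\varepsilon'+d\sqrt{\varepsilon'/\alpha}\le\varepsilon \tag{1}$$

and $\alpha$ is the modulus of pseudo-co-coercivity. Thus a global constant of $F$ enters through $\rho$.

Later work has weakened the assumptions considerably. Anagnostides, Farina, Sandholm and Zhang [2] need only the Minty condition, and their running time is polynomial in the logarithm of the global Lipschitz constant. Soleymani, Farina and Jaillet [17] avoid that constant when exact resolvents are available. Known lower bounds concern Lipschitz classes in high dimension [4], dual solutions of nonmonotone problems [2], and relaxed stationarity for nonsmooth functions [12]. They do not say what a ball of near-optimal solutions is worth by itself, and we know of no earlier answer to this question.

We study two conditions. In both, the parameters are known to the algorithm and the location is not.

**(B)** The set $S_{\varepsilon'}$ contains a ball of radius $\rho$. Here $0<\varepsilon'\le\varepsilon$, and we put $\kappa=\varepsilon/\varepsilon'$.

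**(C)** There is an $x^*\in X$ such that $\|F(x)\|\le L\|x-x^*\|$ for all $x\in X$.

Condition (C) says that $F$ vanishes at $x^*$ and is Lipschitz continuous at that one point. It is suggested by [6, Proposition 6], which constructs the ball and uses the Lipschitz condition only at the solution. Under (C), with $\varepsilon\le Ld^2$, the set $S_\varepsilon$ contains $x^*+\frac{\varepsilon}{Ld^2}(X-x^*)$.

All our lower bounds hold on the cylinder

$$Z=\{(s,u)\in R\times R^{n-1}\mid |s|\le1,\ \|u\|\le1\}.$$

This is the semi-infinite set $\{x\mid t^Tx\le1\text{ for all }t\in T\}$, where $T$ consists of $(\pm1,0)$ and the unit vectors $(0,w)$. The table gives the orders of our bounds on the number of evaluations of $F$. It assumes $X=Z$, a fixed $n\ge3$, $\rho\le\min\{1/4,1/\kappa\}$ and $L\ge2\varepsilon$.

| Mappings | Condition | Lower bound | Upper bound |
|---|---|---|---|
| Lipschitz, pseudo-co-coercive | (B) | $\rho^{-n}$ | $\rho^{-n}$ |
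| monotone | (B), ball in $\frac12Z$, $\kappa\ge\kappa_0>1$ | $(\kappa\rho)^{-(n-1)/2}$ | $(\kappa\rho)^{-(n-1)/2}\ln(1/\rho)$ |
| monotone | (C) | $(L/\varepsilon)^{(n-2)/2}$ | $(L/\varepsilon)^{(n-2)/2}\ln(L/\varepsilon)$ |
| gradients of convex functions | (C) | | $\ln(L/\varepsilon)$ |

The two middle lines are the main results. Under (C), the $\varepsilon$-solutions in $Z$ contain a ball of radius $\rho=\varepsilon/(8L)$ next to the solution. For $n\ge7$, no algorithm attains $O^*(n^2/\rho^2)$ with this radius. The last two lines show that a Lipschitz condition at the solution can replace the global one in convex minimization, but not in monotone problems. We also show that, for arbitrary balls, the square root in (1) cannot be improved by any algorithm with a cost polynomial in $n$ and $1/\rho$.

Every hard mapping below is Lipschitz continuous and pseudo-co-coercive, as in [6]. Its global Lipschitz constant is, however, exponentially large in the number of evaluations that it defeats. In view of [2], very large constants are unavoidable. Our results limit what can be proved without such constants, and they do not contradict the theorems of [2] or [6].

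Section 2 fixes the model and records the easy cases. Section 3 proves the lower bounds, and Section 4 gives the methods that match them.

## 2. Preliminaries

Norms are Euclidean, $B(c,\rho)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors. The constant in $O_n(\cdot)$ depends only on $n$. All mappings are continuous. The set $Z$ contains $B(0,1)$ and has diameter $\sqrt8$.

**DEFINITION 1** A mapping $F$ on $X$ is called

(i) monotone with modulus $\lambda\ge0$ if $(F(y)-F(x))^T(y-x)\ge\lambda\|y-x\|^2$ for all $x,y\in X$, and monotone if this holds with $\lambda=0$;

(ii) co-coercive if, for some $\alpha>0$, $(F(y)-F(x))^T(y-x)\ge\alpha\|F(y)-F(x)\|^2$ for all $x,y\in X$;

(iii) pseudo-co-coercive with modulus $\alpha>0$ if $F(y)^T(y-x)\ge\alpha\|F(y)-F(x)\|^2$ whenever $x,y\in X$ and $F(x)^T(y-x)\ge0$.

A co-coercive mapping is monotone, Lipschitz continuous and pseudo-co-coercive.

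**DEFINITION 2** An algorithm knows $X$ and evaluates $F$ at adaptively chosen points of $X$. It succeeds if one of these points is an $\varepsilon$-solution. A class of mappings *requires more than $N$ evaluations* if every randomized algorithm that makes at most $N$ evaluations succeeds with probability at most $1/2$ on some member of the class.

Asking that the output be evaluated costs at most one evaluation. All other work is free, including searches for violated constraints and the computation of $g(x)$ from $F(x)$. An iteration of the method in [6] uses at most one evaluation, so our lower bounds apply to its iteration count.

Our upper bounds use the classical center of gravity method [16].

**Centroid scheme (with accuracy $\gamma\in(0,1/2]$)**

**step 0.** Put $X_1=X$ and $k=1$.

**step 1.** Let $z^k$ be the centroid of $X_k$, and obtain a vector $a_k$. Stop if $a_k=0$.

**step 2.** Put $X_{k+1}=\{z\in X_k\mid a_k^T(z-z^k)\le0\}$. Stop if $k\ge3n\ln(1/\gamma)$. Otherwise repeat step 1 with the next $k$.

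**LEMMA 3** *For every $z\in X$, the scheme produces an index $k$ with $a_k^T(z^k-z)\le\gamma d\|a_k\|$.*

**Proof.** We may assume that no $a_k$ vanishes. By Grünbaum's theorem [10], a half-space whose boundary contains the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. The last set therefore has volume less than $\gamma^n\operatorname{vol}X$. Hence some point $z+\gamma(z'-z)$ with $z'\in X$ violates a cut, and this cut has the stated property. $\square$

Part (i) of the next proposition is the argument of [6, Lemma 10], applied to an arbitrary ball. Part (iii) uses the quadratic upper bound at a minimizer that is studied in [9].

**PROPOSITION 4** *Run the centroid scheme with $a_k=F(z^k)$.*

*(i) If (B) holds and $F$ is pseudo-co-coercive with modulus $\alpha$, then $O(n\ln(d/\rho))$ steps give a point with $g\le\varepsilon'+d\sqrt{\varepsilon'/\alpha}$.*

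*(ii) If (B) holds and $F$ is monotone, then $O(n\ln(d/\rho))$ steps give a point with $g\le2d\varepsilon'/\rho$.*

*(iii) Suppose that (C) holds, $F=\nabla f$ with $f$ convex, $X$ contains a ball of radius $r$, and $\varepsilon\le Ld^2$. Then $O(n\ln(Ld^3/(\varepsilon r)))$ steps give an $\varepsilon$-solution.*

**Proof.** Let $B(c,\rho)\subset X$, take $\gamma=\rho/(2d)$, and let $x=z^k$ be the point that Lemma 3 gives for $c$. We may assume $F(x)\ne0$. Then $z=c+\rho F(x)/\|F(x)\|$ satisfies

$$F(x)^T(z-x)\ge\tfrac12\rho\|F(x)\|. \tag{2}$$

In case (i), this yields $\alpha\|F(z)-F(x)\|^2\le F(z)^T(z-x)\le\varepsilon'$. For all $y\in X$ it follows that $F(x)^T(x-y)\le F(x)^T(z-y)\le\varepsilon'+d\sqrt{\varepsilon'/\alpha}$.

In case (ii), the left side of (2) is at most $F(z)^T(z-x)\le\varepsilon'$, and $g(x)\le d\|F(x)\|$.

In case (iii), put $\eta=\varepsilon r/(Ld^3)$ and use a ball of radius $\rho=\eta r$ in $x^*+\eta(X-x^*)$. The left side of (2) is at most $f(z)-f(x)\le f(z)-f(x^*)\le L\eta^2d^2/2$. Hence $d\|F(x)\|\le\varepsilon$. $\square$

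## 3. Lower bounds for finding a near-optimal solution

In this section $X=Z$, $x=(s,u)$ and $F=(F_1,F_2)\in R\times R^{n-1}$. In each construction $F_1$ changes sign across a very thin slab $|s-\xi|\le\mu$, which can only be located by bisection. The $\varepsilon$-solutions outside the slab lie in one of many disjoint regions. The task is to put a ball into that region without changing $F$ elsewhere.

Let $|\xi|\le1/8$ and $0<\mu\le1$. Write $\sigma=1$ if $s\ge\xi$ and $\sigma=-1$ otherwise, so that $1+\sigma s\ge7/8$. Since $g(x)=F(x)^Tx+|F_1(x)|+\|F_2(x)\|\ge|F_1(x)|+sF_1(x)$, for $a\ge0$ we have

$$F_1(x)=a\sigma\ \Rightarrow\ g(x)\ge\tfrac78a,\qquad F_1(x)=a(\sigma+s)\ \Rightarrow\ g(x)\ge\tfrac{49}{64}a. \tag{3}$$

We also use the function

$$\chi(s)=\max\{-1,\min\{1,(s-\xi)/\mu\}\},$$

which equals $\sigma$ outside the slab. Finally, a ball of radius $R$ in $R^k$ contains at least $(R/a)^k$ points at mutual distances at least $a$, because the balls of radius $a$ around a maximal such set cover it.

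**LEMMA 5** *Let $U_1,\dots,U_J$ be disjoint subsets of $Z$, and let $F^{\xi,i}$, for $|\xi|\le1/8$ and $1\le i\le J$, be mappings on $Z$. Suppose that whenever $|s-\xi|>\mu$ and $x\notin U_i$, the point $x$ is not an $\varepsilon$-solution for $F^{\xi,i}$ and $F^{\xi,i}(x)=F^0(x,\sigma)$, where $F^0$ does not depend on $\xi$ or $i$. If $N\le J/4$ and $\mu\le2^{-N-5}$, then the family requires more than $N$ evaluations.*

**Proof.** Fix the random choices of the algorithm, and draw $\xi$ and $i$ uniformly and independently. Consider the run in which every answer is $F^0(x,\sigma)$. This run depends only on the successive signs, so its points belong to a fixed set of fewer than $2^N$ points. The probability that one of them has $|s-\xi|\le\mu$ is at most $2^N\cdot8\mu\le1/4$. The run is independent of $i$, so it meets $U_i$ with probability at most $N/J\le1/4$. If neither event occurs, it coincides with the true run, and the algorithm fails. Averaging over the random choices completes the proof. $\square$

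Multiplying $F$ by a positive constant multiplies $g$ by that constant, so we may normalize one parameter in each proof. The first two constructions use packings of caps, as in the entropy bounds for convex sets [5].

**THEOREM 6** *Let $n\ge2$, $\kappa\ge1$ and $0<\rho\le1/4$. The co-coercive gradient mappings on $Z$ that satisfy (B) with a ball in $\frac12Z$ require more than*

$$N=\tfrac14(1024\,\kappa\rho)^{-(n-1)/2}$$

*evaluations.*

**Proof.** Normalize $\varepsilon'=1$ and $\varepsilon=\kappa$. Choose $J\ge4N$ points $u_i\in R^{n-1}$ with $\|u_i\|\le1/4$ and mutual distances at least $8\sqrt{\kappa\rho}$. Put $U_i=\{x\in Z\mid\|u-u_i\|<4\sqrt{\kappa\rho}\}$ and $\mu=\min\{\rho,2^{-N-5}\}$. Define on $R^n$

$$f(s,u)=\tfrac12\|u\|^2+\max\left\{2\kappa|s-\xi|,\ \tfrac92\kappa\rho-\tfrac12\|u-u_i\|^2\right\}.$$

Moving $\frac12\|u\|^2$ inside shows that $f$ is the maximum of a convex function and an affine function, so $f$ is convex. Let $F^{\xi,i}$ be the gradient of the convolution of $f$ with a smooth, even probability density supported in $B(0,\mu)$. Since $f-\frac12\|u\|^2$ is Lipschitz continuous on $R^n$, so is $F^{\xi,i}$. By the Baillon–Haddad theorem [3], a Lipschitz continuous gradient of a convex function on $R^n$ is co-coercive.

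On $B((\xi,u_i),2\rho)$ we have

$$2\kappa|s-\xi|+\tfrac12\|u-u_i\|^2\le4\kappa\rho+2\rho^2\le\tfrac92\kappa\rho,$$

so $f$ is affine there, with gradient $(0,u_i)$. Hence $F^{\xi,i}=(0,u_i)$ and $g\le\sqrt8/4<1$ on $B((\xi,u_i),\rho)\subset\frac12Z$. This proves (B).

Now let $x\notin U_i$ and $|s-\xi|>\mu$. Since $\mu\le\sqrt{\kappa\rho}$, the second entry of the maximum is nonpositive on $B(x,\mu)$. Thus $F^{\xi,i}(x)=(2\kappa\sigma,u)$, and $g(x)>\kappa$ by (3). Lemma 5 applies. $\square$

By Proposition 4(iii), a lower bound of this kind under (C) cannot come from convex minimization. We use a convex-concave saddle function instead.

**THEOREM 7** *Let $n\ge3$. The co-coercive mappings on $Z$ that satisfy (C) require more than*

$$N=\tfrac14\left(\frac{L}{72\,\varepsilon}\right)^{(n-2)/2}$$

*evaluations.*

**Proof.** Normalize $L=3$, and put $\beta=3\varepsilon$ and $\mu=2^{-N-5}$. Lifting a separated subset of the unit ball of $R^{n-2}$ to a hemisphere gives $J\ge(8\beta)^{-(n-2)/2}=4N$ unit vectors $w_i\in R^{n-1}$ at mutual distances at least $\sqrt{8\beta}$. The sets $U_i=\{x\in Z\mid w_i^Tu>1-\beta\}$ are disjoint, because $\|u-w_i\|^2<2\beta$ on $U_i$.

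Let $s^*\in(-1,1)$ be the zero of $\chi(s)+s$, and define

$$\varphi(s)=\int_{s^*}^s(\chi(t)+t)\,dt,\qquad q(u)=\max\left\{0,\,1-\frac{1-w_i^Tu}{\beta}\right\},\qquad j(u)=\frac\mu2+\frac\beta2\left(1-q(u)^2\right).$$

On $Z$ we have $0\le q\le1$, $j\ge\mu/2$ and $\nabla j=-qw_i$. Moreover, $\varphi'$ is monotone with modulus 1 and Lipschitz continuous with constant $2/\mu$, and

$$|\varphi'(s)|\le2,\qquad\tfrac12(s-s^*)^2\le\varphi(s)\le2|s-s^*|. \tag{4}$$

The mapping associated with the saddle function $\varphi(s)j(u)$ is

$$F(s,u)=F^{\xi,i}(s,u)=\big(j(u)\varphi'(s),\ \varphi(s)q(u)w_i\big).$$

If $x\notin U_i$ and $|s-\xi|>\mu$, then $F(x)=(\frac12(\beta+\mu)(\sigma+s),0)$, and (3) gives $g(x)\ge49\beta/128>\varepsilon$. So Lemma 5 applies. It remains to show that $F$ belongs to the class.

*Condition (C).* Let $x^*=(s^*,w_i)$. We have $j(u)-\mu/2\le\beta(1-q(u))\le1-w_i^Tu\le\|u-w_i\|$. Hence, by (4),

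$$\|F(x)\|\le\tfrac\mu2|\varphi'(s)|+\big(4\|u-w_i\|^2+4|s-s^*|^2\big)^{1/2}\le3\|x-x^*\|.$$

*Co-coercivity.* For $x=(s,u)$ and $\bar x=(\bar s,\bar u)$ in $Z$, put

$$D(\bar s,s)=\varphi(\bar s)-\varphi(s)-\varphi'(s)(\bar s-s),\qquad E(\bar u,u)=j(u)+\nabla j(u)^T(\bar u-u)-j(\bar u).$$

Then $D(\bar s,s)\ge\frac12(\bar s-s)^2$. Since $q(u)\,w_i^T(\bar u-u)\le\beta q(u)(q(\bar u)-q(u))$, we also have $E(\bar u,u)\ge\frac\beta2(q(\bar u)-q(u))^2$. Direct substitution gives

$$F(x)^T(x-\bar x)=j(u)D(\bar s,s)+\varphi(s)E(\bar u,u)+\varphi(s)j(\bar u)-\varphi(\bar s)j(u).$$

Add the same identity with $x$ and $\bar x$ exchanged. The last two terms cancel, and so

$$(F(x)-F(\bar x))^T(x-\bar x)\ge\tfrac\mu2(s-\bar s)^2+\tfrac\beta2\varphi(s)(q(u)-q(\bar u))^2. \tag{5}$$

On the other hand, passing from $x$ to $\bar x$ through $(s,\bar u)$ yields

$$\|F(x)-F(\bar x)\|\le\big(\beta|\varphi'(s)|+\varphi(s)\big)|q(u)-q(\bar u)|+C|s-\bar s|,$$

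where $C$ depends only on $\mu$ and $\beta$. By (4),

$$\beta|\varphi'(s)|+\varphi(s)\le(2\beta/\mu+2)|s-s^*|\le(2\beta/\mu+2)\sqrt{2\varphi(s)}.$$

Therefore $\|F(x)-F(\bar x)\|^2$ is at most a constant times the right side of (5). $\square$

Without monotonicity, the ball can be hidden in all $n$ directions.

**THEOREM 8** *Let $0<\rho\le1/4$, $\alpha>0$ and $\varepsilon'\ge300\,\alpha\varepsilon^2/\rho^2$. The Lipschitz continuous mappings on $Z$ that are pseudo-co-coercive with modulus $\alpha$ and satisfy (B) with a ball in $\frac12Z$ require more than*

$$N=\min\left\{\tfrac14(16\rho)^{-n},\ \log_2\frac{\rho^2}{\alpha\varepsilon}-10\right\}$$

*evaluations.*

**Proof.** Dividing $F$ by $\varepsilon$ replaces $(\varepsilon,\varepsilon',\alpha)$ by $(1,\varepsilon'/\varepsilon,\alpha\varepsilon)$, so assume $\varepsilon=1$. We may also assume $N\ge1$. Put $\mu=22\alpha/\rho^2\le2^{-N-5}$. Choose $J\ge(16\rho)^{-n}$ points $c_i\in B(0,1/4)$ at mutual distances at least $4\rho$, and let $U_i=\{x\in Z\mid\|x-c_i\|<2\rho\}$. Define

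$$G(x)=x+\chi(s)e_1,\qquad\ell(x)=\min\{1,\max\{\mu,\|x-c_i\|/\rho-1\}\},\qquad F=F^{\xi,i}=2\ell G.$$

The mapping $F$ is Lipschitz continuous, and $\|G\|^2\le5$ on $Z$. On $B(c_i,\rho)$ we have $g\le2\mu\sqrt{40}<13\mu\le\varepsilon'$. Outside $U_i$ and the slab, $F(x)=2(\sigma+s,u)$ and $g(x)>1$ by (3). So (B) holds and Lemma 5 applies.

To check the modulus, let $F(x)^T(\bar x-x)\ge0$ and put $W=(G(\bar x)-G(x))^T(\bar x-x)$. Then $F(\bar x)^T(\bar x-x)\ge2\ell(\bar x)W$. Also

$$W\ge\|\bar x-x\|^2+\mu(\chi(\bar s)-\chi(s))^2\ge\tfrac\mu2\|G(\bar x)-G(x)\|^2.$$

Since $\mu\le\ell\le1$ and $\ell$ has Lipschitz constant $1/\rho$,

$$\begin{aligned}\|F(\bar x)-F(x)\|^2&\le8\ell(\bar x)^2\|G(\bar x)-G(x)\|^2+40(\ell(\bar x)-\ell(x))^2\\&\le\left(\frac{16}\mu+\frac{40}{\mu\rho^2}\right)\ell(\bar x)W\le\frac{44}{\mu\rho^2}\,\ell(\bar x)W\le\frac1\alpha F(\bar x)^T(\bar x-x).\qquad\square\end{aligned}$$

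If $\alpha$ is unrestricted, Theorem 8 gives the bound $\frac14(16\rho)^{-n}$ for all $\varepsilon'\le\varepsilon$. Evaluating $F$ on a $\rho$-net of $X$ always succeeds under (B), so this order is exact. We can also locate, within absolute constants, the tolerances at which the problem becomes hard.

**COROLLARY 9** *Let $X=Z$, $n\ge2$ and $\rho\le1/4$, and assume (B).*

*(i) For monotone mappings, $O(n\ln(1/\rho))$ evaluations suffice if $\kappa\rho\ge6$, and more than $2^{n-3}$ are required if $\kappa\rho\le2^{-12}$.*

*(ii) Let $\rho=1/32$, and let $\varepsilon$ be sufficiently small in terms of $n$ and $\alpha$. For Lipschitz continuous mappings that are pseudo-co-coercive with modulus $\alpha$, $O(n)$ evaluations suffice if $\varepsilon'\le\alpha\varepsilon^2/36$, and more than $2^{n-2}$ are required if $\varepsilon'\ge2^{19}\alpha\varepsilon^2$.*

**Proof.** Combine Proposition 4(ii) with Theorem 6, and Proposition 4(i) with Theorem 8. $\square$

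## 4. Matching methods for monotone variational inequality problems

The methods of this section solve a family of tilted problems in the dual sense, and then search a tiny neighborhood of each dual solution. Except in the statements of Theorems 14 and 15 and the proof of Theorem 14, we scale so that $d=1$.

Step 1 of the following procedure is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [15].

**Probe (for a mapping $G$, with parameters $M\ge1$, $\rho\in(0,1/2]$ and $\delta\in(0,1]$)**

**step 0.** Put $\gamma=\rho\delta^2/(20M)$.

**step 1.** (dual solution) Run the centroid scheme with $a_k=G(z^k)$. If some $a_k=0$, put $y=z^k$. Otherwise choose weights $\pi_k\ge0$ with sum 1 such that

$$\sum_k\pi_k\frac{a_k^T(z^k-z)}{\|a_k\|}\le\gamma\quad\text{for all }z\in X. \tag{6}$$

Let $y$ be the mean of the $z^k$ with weights proportional to $\pi_k/\|a_k\|$.

**step 2.** (local search) Run the scheme again from $X$, now with $a_k=G(x^k)$, where $x^k=y+\delta(z^k-y)$.

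The weights in (6) exist by Lemma 3 and the minimax theorem. For any $G$, a probe makes $O(n\ln(M/(\rho\delta)))$ evaluations.

**LEMMA 10** *Let $G$ be monotone with modulus $\lambda\ge0$, and let $\|G\|\le M$ on some ball $B(c_0,\rho)\subset X$. Then the point $y$ of the probe satisfies*

$$G(z)^T(z-y)\ge\lambda\|z-y\|^2-\delta\quad\text{for all }z\in X. \tag{7}$$

*Moreover, for each $c\in B(c_0,\rho/2)$ the probe evaluates a point $x$ with*

$$\|x-y\|\le\delta\quad\text{and}\quad G(x)^T(x-c)\le\delta. \tag{8}$$

**Proof.** For $x\in X$ and $z\in B(c_0,\rho)$ we have $G(x)^T(z-x)\le G(z)^T(z-x)\le M$. Maximizing over $z$ gives

$$G(x)^T(x-c_0)\ge\rho\|G(x)\|-M. \tag{9}$$

We first prove (7) with $\delta^2/10$ in place of $\delta$. This is immediate if $G(y)=0$. Otherwise put $S=\sum_k\pi_k/\|a_k\|$. Taking $z=c_0$ in (6) and using (9), we get $\rho-MS\le\gamma$, so $S\ge\rho/(2M)$. Divide (6) by $S$ and insert

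$$a_k^T(z^k-z)\ge G(z)^T(z^k-z)+\lambda\|z^k-z\|^2.$$

By convexity of the squared norm, $G(z)^T(y-z)+\lambda\|y-z\|^2\le\gamma/S\le\delta^2/10$.

In step 2, this inequality at $z=x^k$ gives $a_k^T(z^k-y)\ge-\delta/10$. For the index $k$ that Lemma 3 assigns to $c$,

$$a_k^T(x^k-c)=a_k^T(z^k-c)-(1-\delta)a_k^T(z^k-y)\le\gamma\|a_k\|+\delta/10.$$

By (9), the left side is at least $\frac12\rho\|a_k\|-M$. Hence $\|a_k\|\le3M/\rho$, and the right side is at most $\delta$. So $x=x^k$ satisfies (8). $\square$

Given $c$ and $\tau>0$, let $\mathbf E$ denote the average over the $2n$ points $z=c\pm\tau e_i$. The next lemma turns a dual estimate into a bound on an actual value of $G$.

**LEMMA 11** *Let $G$ be monotone, with $\|G\|\le M$ on $B(c,\tau)\subset X$. If (7) and (8) hold, then*

$$\frac{\tau}{2n}\|G(x)\|\le\mathbf E\,G(z)^T(z-y)+(M+1)\delta.$$

**Proof.** For each of the $2n$ points, monotonicity and (8) give

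$$G(x)^T(z-c)\le G(z)^T(z-x)+\delta\le G(z)^T(z-y)+(M+1)\delta.$$

The last expression is nonnegative by (7), so it also bounds the positive part of $G(x)^T(z-c)$. The average of these positive parts is $\frac{\tau}{2n}\sum_i|e_i^TG(x)|\ge\frac\tau{2n}\|G(x)\|$. $\square$

We also need a good center. The following averaging argument is the one behind the bounded variation of monotone mappings [1].

**LEMMA 12** *If $\|H\|\le M$ on $B(c_0,\rho)$ and $0<\tau\le\rho/2$, then some $c\in B(c_0,\rho/2)$ satisfies $\mathbf E\,H(z)^T(z-c)\le2\sqrt n\,M\tau^2/\rho$.*

**Proof.** The quantity equals $\frac\tau{2n}\sum_ie_i^T[H(c+\tau e_i)-H(c-\tau e_i)]$. Average it over $c$ in the cube with center $c_0$ and side $\rho/\sqrt n$. Along a line parallel to $e_i$, the integral of the $i$th term reduces to a difference of two integrals over intervals of length $2\tau$. It is therefore at most $4M\tau$, and the mean of each term is at most $4\sqrt nM\tau/\rho$. $\square$

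Suppose now that $F$ maps an unknown ball of radius $\rho$ into a known compact convex set $Q\subset B(0,1)$. We look for a point at which $F$ is within $\theta$ of $Q$. The tilts below are points in Minty's parametrization [14] of the graph of $F$. It is enough to take them on a hypersurface and at a spacing of order $\sqrt\rho$, and this produces the exponent $(n-1)/2$.

**Algorithm I (for a tolerance $\theta>0$)**

**step 0.** Fix $x^0\in X$ and put

$$\lambda=\frac{\min\{\theta,1\}}4,\qquad\tau=\frac{\lambda\rho}{10n^{3/2}},\qquad\Delta^2=\frac{\lambda^3\tau\theta}{64n},\qquad\delta=\frac{\lambda^3\tau}{112n}.$$

Let $H(x)=F(x)+\lambda(x-x^0)$ and $Q'=Q+B(0,\lambda)$.

**step 1.** (choice of tilts) Take a $\Delta$-net of the sphere $\{p\mid\|p\|=2\}$ with $O_n(1+\Delta^{1-n})$ points. Let $P$ be its nearest-point projection onto $Q'$.

**step 2.** For each $p\in P$, probe $G_p=H-p$ with parameters $3,\rho,\delta$.

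The projection is nonexpansive and maps the sphere onto the boundary of $Q'\subset B(0,5/4)$. So $P$ is a $\Delta$-net of that boundary.

**PROPOSITION 13** *Let $F$ be monotone, and let $F(B(c_0,\rho))\subset Q$ for some ball $B(c_0,\rho)\subset X$. Then Algorithm I evaluates a point $x$ with $\operatorname{dist}(F(x),Q)\le\theta$. Its number of evaluations is*

$$O_n\Big(\big(1+(\lambda^4\theta\rho)^{-(n-1)/2}\big)\ln\frac1{\lambda\rho}\Big).$$

**Proof.** The count follows from the size of $P$ and the cost of a probe.

The mapping $H$ sends the ball into $Q'$. Hence $\|G_p\|\le3$ there, and Lemma 10 applies to each $G_p$ with modulus $\lambda$. Let $y_p$ be the point $y$ of the corresponding probe. Choose $c$ by Lemma 12, and put

$$v=\mathbf E\,H(z)\in Q',\qquad V=\mathbf E\,H(z)^T(z-c)\le\frac{5\sqrt n\,\tau^2}{2\rho},\qquad\Psi(p)=(p-v)^T(y_p-c).$$

Since $\mathbf E z=c$, averaging (7) gives

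$$\Psi(p)+V=\mathbf E\,G_p(z)^T(z-y_p)\ge\lambda\|y_p-c\|^2-\delta\quad\text{for all }p\in P. \tag{10}$$

Let $p$ minimize $\Psi$ over $P$, let $x$ be the point in (8) for $G_p$ and $c$, and put $w=H(x)$. Suppose that $\operatorname{dist}(F(x),Q)>\theta$. Then $\operatorname{dist}(w,Q')>\theta-2\lambda\ge\theta/2$. We shall use the direction from $v$ to $w$ to select a second tilt, and deduce from the minimality of $p$ that $\Psi(p)$ is small.

By (8),

$$(w-v)^T(x-c)=G_p(x)^T(x-c)+(p-v)^T(x-c)\le\Psi(p)+4\delta. \tag{11}$$

The segment from $v$ to $w$ meets the boundary of $Q'$ at a point $p^\circ=w-\omega(w-v)$, where $0<\omega\le1$. As $\|w-p^\circ\|\ge2\lambda$ and $\|p^\circ-v\|\le5/2$, we have $\omega\ge2\lambda/3$. Take $p'\in P$ with $\|p'-p^\circ\|\le\Delta$, and write $y'=y_{p'}$. Inequality (7) for $G_{p'}$ at $z=x$ reads $(w-p')^T(x-y')\ge\lambda\|x-y'\|^2-\delta$. Consequently,

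$$\omega(w-v)^T(y'-x)\le\Delta\|x-y'\|-\lambda\|x-y'\|^2+\delta\le\frac{\Delta^2}{4\lambda}+\delta. \tag{12}$$

Since $p^\circ-v=(1-\omega)(w-v)$, inequalities (11) and (12) imply

$$\Psi(p')\le(1-\omega)\Psi(p)+4\delta+\frac{\Delta^2}{4\omega\lambda}+\frac\delta\omega+\Delta\|y'-c\|.$$

By (10), the last term satisfies

$$\Delta\|y'-c\|\le\frac{\omega\lambda}2\|y'-c\|^2+\frac{\Delta^2}{2\omega\lambda}\le\frac\omega2\big(\Psi(p')+V+\delta\big)+\frac{\Delta^2}{2\omega\lambda}.$$

Hence

$$\left(1-\frac\omega2\right)\Psi(p')\le(1-\omega)\Psi(p)+\frac\omega2V+\frac{3\Delta^2}{4\omega\lambda}+\frac{6\delta}\omega.$$

Using $\Psi(p')\ge\Psi(p)$ and $\omega\ge2\lambda/3$, we obtain $\Psi(p)\le V+4\Delta^2/\lambda^3+27\delta/\lambda^2$. Lemma 11, the identity in (10) and the choices in step 0 now give

$$\frac\tau{2n}\|w-p\|\le2V+\frac{4\Delta^2}{\lambda^3}+\frac{28\delta}{\lambda^2}\le\frac{\tau\theta}{8n}+\frac{\tau\theta}{16n}+\frac{\tau\theta}{16n}.$$

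Thus $\|w-p\|\le\theta/2$, which contradicts $\operatorname{dist}(w,Q')>\theta/2$. $\square$

**THEOREM 14** *Let $X$ be a convex body of diameter at most $d$, and let $F$ be monotone. Assume (B) with $\kappa\ge\kappa_0>1$, and assume that the ball is at distance at least $r>0$ from the boundary of $X$, with $r$ known. Then a deterministic algorithm finds an $\varepsilon$-solution with at most*

$$C\left(1+\Big(\frac d{\kappa\rho}\Big)^{(n-1)/2}\right)\ln\frac d\rho$$

*evaluations, where $C$ depends only on $n$, $\kappa_0$ and $d/r$.*

**Proof.** On the ball, $r\|F\|\le g\le\varepsilon'$, so $\|F\|\le m=\varepsilon'/r$ there. We apply Proposition 13 after dividing lengths by $d$ and values of $F$ by $m$.

If $\kappa\ge2d/r$, take $Q=B(0,m)$ and $\theta=\kappa r/(2d)\ge1$. We obtain a point with $\|F(x)\|\le2\theta m=\varepsilon/d$, within the stated number of evaluations.

If $\kappa<2d/r$, put $b=(\kappa_0-1)r/3$ and $\theta=b/d$. Choose a $(b/2)$-net $\{x_j\}\subset X$ whose size depends only on $n$ and $d/b$. For each $j$, run Algorithm I on the convex body $X\cap B(x_j,b)$, with radius $\min\{\rho,b/2\}$ and

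$$Q_j=\Big\{w\in B(0,m)\ \Big|\ \max_{y\in X}w^T(x_j-y)\le\varepsilon'+mb\Big\}.$$

Some $x_j$ is within $b/2$ of the center of the ball. For this $j$, the concentric ball of radius $\min\{\rho,b/2\}$ lies in $X\cap B(x_j,b)$ and is mapped into $Q_j$. So the run evaluates a point $x\in B(x_j,b)$ with $\operatorname{dist}(F(x),Q_j)\le\theta m$. At this point

$$g(x)\le\varepsilon'+2mb+\theta md=\kappa_0\varepsilon'\le\varepsilon.$$

The count has the stated form because $\kappa<2d/r$. $\square$

Under (C), one more dimension can be saved. If the plain centroid scheme fails, it confines all approximate dual solutions to a thin slab. We then tilt only within that slab, using the sphere construction by which Dudley [5] approximates convex sets. In the following algorithm $d=L=1$, $\varepsilon\le1$, and $X$ contains a ball of radius $r$.

**Algorithm II**

**step 0.** Put $\eta=\varepsilon r/(11n)$, $\lambda=\eta^2/8$ and $\delta=\lambda\eta$.

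**step 1.** (slab computation) Run the centroid scheme with $a_k=F(z^k)$ and accuracy $\eta/(4n)$. Stop if some $\|a_k\|\le\varepsilon$. Otherwise find a hyperplane $A$ such that every point of

$$\Pi=\{y\in X\mid a_k^T(y-z^k)\le\eta^2\text{ for all }k\}$$

is within $\eta/2$ of $A$.

**step 2.** (choice of tilts) Let $o$ be the projection onto $A$ of any point of $X$. Take a $\sqrt\eta$-net $P$ of the sphere $\{p\in A\mid\|p-o\|=2\}$ with $O_n(\eta^{-(n-2)/2})$ points.

**step 3.** For each $p\in P$, probe $G_p(x)=F(x)+\lambda(x-p)$ with parameters $2,\eta r,\delta$.

**THEOREM 15** *Let $n\ge3$, and let $X$ have diameter at most $d$ and contain a ball of radius $r$. If $F$ is monotone, (C) holds and $\varepsilon\le Ld^2$, then Algorithm II, after scaling, finds an $\varepsilon$-solution with*

$$O_n\left(\Big(\frac{Ld^3}{\varepsilon r}\Big)^{(n-2)/2}\ln\frac{Ld^3}{\varepsilon r}\right)$$

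*evaluations.*

**Proof.** Scaling to $d=L=1$ replaces $\varepsilon$ by $\varepsilon/(Ld^2)$ and $r$ by $r/d$. The count then follows from the size of $P$ and the cost of a probe. It suffices to show that some evaluated point has $\|F\|\le\varepsilon$. Assume that step 1 finds none.

We first show that $A$ exists. Let $B(z,\varrho)\subset\Pi$. For the index that Lemma 3 assigns to $z$, we have $(\varrho-\eta/(4n))\|a_k\|\le\eta^2$. Thus $\varrho\le\eta/(4n)+\eta^2/\varepsilon\le\eta/(2n)$. If $\Pi$ has empty interior, it lies in a hyperplane. Otherwise, by John's theorem [11], $\Pi$ contains an ellipsoid whose $n$-fold dilation about its center contains $\Pi$. The shortest semiaxis of this ellipsoid is at most $\eta/(2n)$, which gives $A$.

By monotonicity, $x^*\in\Pi$. Its projection $\bar x^*$ onto $A$ satisfies $\|\bar x^*-x^*\|\le\eta/2$ and $\|\bar x^*-o\|\le1$. Hence $\|x-p\|\le5$ for $x\in X$ and $p\in P$, so that $\|G_p-F\|\le5\lambda$ and $\|G_p\|\le2$ on $X$.

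Choose a ball $B(c,\tau)\subset x^*+\eta(X-x^*)$ with $\tau=\eta r$. Lemma 10 applies to each $G_p$ with this ball. By (7), $a_k^T(y_p-z^k)\le\delta+5\lambda\le\eta^2$ for all the cuts of step 1, so $y_p\in\Pi$. Since $F(x^*)=0$, inequality (7) at $z=x^*$ gives

$$(p-x^*)^T(x^*-y_p)\le\eta-\|x^*-y_p\|^2. \tag{13}$$

Put $v=\mathbf E\,F(z)$, so that $\|v\|\le\eta$ by (C). Write the component of $v$ parallel to $A$ as a nonnegative multiple of a unit vector $w$ parallel to $A$. The ray from $\bar x^*$ in direction $w$ meets the sphere of step 2 at $\bar x^*+tw$ with $t\ge1$. Thus some $p\in P$ has $\|p-x^*-tw\|\le2\sqrt\eta$. For this $p$, (13) yields

$$t\,w^T(x^*-y_p)\le\eta-\|x^*-y_p\|^2+2\sqrt\eta\,\|x^*-y_p\|\le2\eta.$$

The component of $x^*-y_p$ normal to $A$ has length at most $\eta$, because both points lie in $\Pi$. Therefore $v^T(x^*-y_p)\le3\eta^2$, and

$$\mathbf E\,G_p(z)^T(z-y_p)\le v^T(x^*-y_p)+\mathbf E\,F(z)^T(z-x^*)+5\lambda\le4\eta^2+5\lambda.$$

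Since $5\lambda+3\delta\le\eta^2$, Lemma 11 shows that the point $x$ in (8) satisfies $\|G_p(x)\|\le10n\eta^2/\tau=10n\eta/r$. Hence $\|F(x)\|\le10n\eta/r+5\lambda\le\varepsilon$. $\square$

## 5. Final remarks

On the cylinder $Z$, Theorems 6 and 14 agree up to a factor $\ln(1/\rho)$ for fixed $n$ and $\kappa_0>1$, with the ball in $\frac12Z$. Theorems 7 and 15 agree up to a factor $\ln(L/\varepsilon)$. Monotonicity therefore lowers the exponent $n$ of exhaustive search to $(n-1)/2$, and a Lipschitz condition at a zero of $F$ lowers it to $(n-2)/2$. Neither gives a bound polynomial in $n$ and $1/\rho$, so the passage to a smaller tolerance in [6] cannot be dispensed with.

The upper bounds count evaluations only, and we make no claim about the cost of computing centroids. Three questions remain open. For monotone mappings under (B) with $\kappa=1$, our results place the exponent only between $(n-1)/2$ and $n$. The constant in Theorem 14 deteriorates as the ball approaches the boundary, and we do not know whether this is necessary. Finally, we do not know the exact exponent when (C) is weakened to $\|F(x)-F(x^*)\|\le L\|x-x^*\|$ at a solution with $F(x^*)\ne0$.
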